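# The Price of an Exactly Gaussian Error in Federated Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegazy, Leluc, Li and Dieuleveut showed that $n$ clients can quantize their data so that the error on the decoded mean is exactly Gaussian. We determine the optimal high-resolution rate of this task for scalar data, up to a term exponentially small in $n$. Compared with controlling only the variance, exactness costs $(\log_2 e)/10+O(1/n)\approx0.144$ bits *in total over all clients*. The earlier guarantee was of order $\sqrt n$ at best. Our lower bound holds for every mechanism, and a homomorphic mechanism matches it. The same rate formula covers Gaussian scale mixtures such as Laplace noise. Fixed-length codes behave differently: every exact mechanism pays at least $0.02$ bits *per client*, although this cost can be made arbitrarily small by allowing an exponentially small deviation from the Gaussian law.

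## 1 INTRODUCTION

In federated learning, a server averages updates that clients have compressed to save bandwidth. The compression error is usually controlled through its variance (Suresh et al., 2017). Differential privacy, Langevin sampling and randomized smoothing call for Gaussian noise, and Hegazy et al. (2024) showed that the compression error on the mean can itself be given this law. The cost they obtain exceeds that of plain dithering with the same variance, and they prove no lower bound for general mechanisms with several clients. This leaves two questions: *(i) How many extra bits does an exactly Gaussian error require? (ii) Does the answer change when messages must have a fixed length?*

**Related work.** With one client, the problem is an instance of channel simulation; see Li (2024) for a survey and Li (2026) for recent sharp bounds. Layered quantizers (Wilson, 2000; Agustsson and Theis, 2020) produce a prescribed unimodal error by randomizing the step size. Hegazy and Li (2022) proved that the optimal high-resolution rate is given by the layered entropy. Ling and Li (2024) extended this to vectors, within $\log e$ bits.

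With several clients, one can simulate a Gaussian channel from each client separately (Hasırcıoğlu and Gündüz, 2024; Liu et al., 2024). For scalar data, this costs at best $0.266$ extra bits per client at high resolution. The closest work is the aggregate Gaussian mechanism of Hegazy et al. (2024). It writes the Gaussian as a mixture of shifted and scaled Irwin–Hall laws, and its overhead is analyzed through a *relative mixture entropy*. Their bound on the overhead is of order $n^{-1/2}$ per client at best. Their bound in the other direction does not show that any overhead is needed. We keep their architecture and replace the mixture.

**Contributions.** (1) We prove a lower bound on the rate of every mechanism, for every $n$ (Theorem 1). (2) We show that, apart from an exponentially small unimodal remainder, the Gaussian is a pure *scale* mixture of Irwin–Hall laws (Theorem 2). (3) We deduce the relative mixture entropy and the optimal rate up to $O(e^{-cn})$ (Theorem 3, Corollary 1). (4) We prove that the total overhead of fixed-length mechanisms is linear in $n$ (Theorem 4).

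**Notation.** We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $\mathcal H$ for entropy in bits. The variable $G$ is standard Gaussian, with density $g$. The variables $U,U_1,U_2,\dots$ are independent and uniform on $(-1/2,1/2)$, and
$$\bar U_n=\frac1n\sum_{i=1}^nU_i,\qquad Z_n=\sqrt{12n}\,\bar U_n .$$
The law $P_n$ of $Z_n$ is the Irwin–Hall law of variance one. Its density $f$ is even and unimodal, and $f_a(x)=f(x/a)/a$. Its characteristic function is $\hat f(s)=\operatorname{sinc}^n(s\sqrt{3/n})$, where $\operatorname{sinc}v=(\sin v)/v$. Constants $c,C>0$ do not depend on $n$ and may change between lines. Proofs are in the appendix.

## 2 BACKGROUND, MOTIVATION

**Quantized aggregation.** Client $i\in\{1,\dots,n\}$ holds $x_i\in[0,t]$. All parties share a random variable $W$, independent of the data. Client $i$ sends $M_i=\mathscr E_i(x_i,W)$, which lies in a countable set, and the server outputs $Y=\mathscr D(M_1,\dots,M_n,W)$. These maps are measurable and otherwise arbitrary.

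**Definition 1** (Aggregate AINQ mechanism; Hegazy et al., 2024). A mechanism has the additive independent noise quantization (AINQ) property with noise $Q$ if $Y-\frac1n\sum_ix_i\sim Q$ for all inputs.

**Definition 2** (Costs). The *rate* of a mechanism is $\mathcal R=\frac1n\sum_i\mathcal H(M_i\mid W)$, computed for independent uniform inputs. Its infimum over AINQ mechanisms with noise $Q$ is $\mathcal R_n^*(Q,t)$. A mechanism has *$K$ levels* if, given $W$, each encoder takes at most $K$ values.

The rate is the limiting cost per coordinate when a scalar mechanism is applied to many coordinates and the messages are entropy coded together. Private randomness can be appended to $W$ without increasing either cost, so our lower bounds also cover it.

**Example 1** (Irwin–Hall mechanism). Let $w=\sigma\sqrt{12n}$. Client $i$ rounds $x_i/w+S_i$ to the nearest integer $M_i$, where the shared dithers $S_i$ are independent copies of $U$. The output $Y=\frac wn\sum_i(M_i-S_i)$ has an error distributed as $\sigma Z_n$. This mechanism has at most $t/w+2$ levels, and its rate satisfies
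$$\mathcal R\le\log\frac tw+\frac{w\log e}{2t},\qquad\text{with equality if }t\ge w.\tag{1}$$

Every mechanism with mean squared error at most $\sigma^2$ has $\mathcal R\ge\log(t/w)$, by the classical argument of Gish and Pierce (1968). Both facts are checked in Appendix B.1. We therefore measure the price of exactness from the benchmark $\log(t/w)$.

**Aggregate $Q$ mechanisms.** Suppose that $(A,B)$ is independent of $Z_n$, that $A\neq0$, and that $AZ_n+B\sim\mathcal N(0,1)$. The parties can draw $(A,B)$, run Example 1 with step $|A|w$, and add $\sigma B$ to the output. The error is then $\mathcal N(0,\sigma^2)$. This is the *aggregate $Q$ mechanism* of Hegazy et al. (2024, Definition 8). It is homomorphic: the server uses the messages only through their sum, as secure aggregation requires. The best overhead in this class is $-h_{\rm M}(\mathcal N(0,1)\Vert P_n)$, where
$$h_{\rm M}(Q\Vert P_n)=\sup\{\mathbb E\log|A|:\ AZ_n+B\sim Q\}$$
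is their relative mixture entropy.

Their construction removes one copy $\lambda f$ from $g$ and splits the remainder into uniform laws. For these they prove (Lemma 1)
$$h_{\rm M}\big(\mathcal U(-\tfrac12,\tfrac12)\Vert P_n\big)\ge-\sqrt{12n}\,f(0)-\log\big(e\sqrt{3n}\big).\tag{2}$$
The weight $1-\lambda$ is at least the total variation distance between $f$ and $g$, which is of order $1/n$. Their guarantee is thus of order $n^{-1/2}$ at best. In the other direction, they bound $h_{\rm M}$ by a difference of differential entropies, which is positive here.

## 3 VARIABLE-LENGTH MECHANISMS

### 3.1 A Lower Bound for All Mechanisms

The variance cannot distinguish $Z_n$ from $G$. We use the logarithmic moment instead, because it responds to a change of scale exactly as the rate does.

**Theorem 1** (Lower bound). *Let $N\sim Q$, with $\log|N|$ integrable. For all $n\ge1$ and $t>0$,*
$$\mathcal R_n^*(Q,t)\ge\log t+\mathbb E\log|\bar U_n|-\mathbb E\log|N|.$$

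For $n=1$ and symmetric unimodal $Q$, this is the layered entropy bound of Hegazy and Li (2022). For $Q=\mathcal N(0,\sigma^2)$, the right side is $\log(t/w)+\Delta_n$, where
$$\Delta_n:=\mathbb E\log|Z_n|-\mathbb E\log|G|.$$

**Proposition 1** (Size of the overhead).
$$\Delta_n=\log e\int_0^\infty\frac{e^{-s^2/2}-\hat f(s)}{s}\,ds=\frac{\log e}{10\,n}+O(n^{-2}).$$

### 3.2 A Scale-Mixture Mechanism

Theorem 1 would be attained at high resolution if $G$ had the law of $AZ_n$, with no shift. This is impossible for even $n$: then $\hat f\ge0$ and $\int s^n\,\mathbb E\hat f(As)\,ds=\infty$. The next theorem, our main technical result, shows that the obstruction has exponentially small mass.

**Theorem 2** (Decomposition). *For every $\delta>0$ there is $c>0$ such that the following holds for all large $n$. There is a positive measure $\mu$ on $[e^{-\delta},e^{\delta}]$ with*
$$g=\int f_a\,\mu(da)+\psi,\tag{3}$$
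*where $\psi$ is even, nonnegative and nonincreasing on $[0,\infty)$, and $\eta:=\int\psi\le e^{-cn}$.*

The proof solves the moment equations $\mathbb EA^{2k}=\mathbb EG^{2k}/\mathbb EZ_n^{2k}$ with a positive measure, to exponential accuracy, for a number of moments proportional to $n$. Informally, $\ln A$ is close to a Gaussian with mean $-1/(10n)$ and variance $1/(10n)$.

Our mechanism is the aggregate $Q$ mechanism with $(A,B)$ drawn as follows.

**Step 1.** With probability $1-\eta$, draw $A\sim\mu/(1-\eta)$ and set $B=0$.

**Step 2.** Otherwise, treat the remainder as in Hegazy et al. (2024). Slicing the even unimodal density $\psi/\eta$ into layers writes it as the law of $VU$, with $V>0$ independent of $U$. Draw $V$. Independently, draw $(A_0,B_0)$ such that $A_0Z_n+B_0$ has the law of $U$ and $\mathbb E\log|A_0|\ge-Cn$. Such a pair exists by (2), since $f(0)\le\sqrt{n/12}$. Set $(A,B)=(VA_0,VB_0)$.

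By (3), the error is exactly Gaussian. For the finitely many $n$ not covered by Theorem 2, take $\mu=0$ and $\psi=g$.

### 3.3 Theoretical Analysis

**Theorem 3** (Relative mixture entropy). *There are absolute constants $c,C>0$ such that, for all $n\ge1$,*
$$0\le-h_{\rm M}(\mathcal N(0,1)\Vert P_n)-\Delta_n\le Ce^{-cn}.$$
*For all large even $n$, the middle quantity is at least $12^{-n}$.*

The last statement shows that the error term cannot decay faster than exponentially. Combining the construction with Theorem 1 answers question (i).

**Corollary 1** (Optimal rate). *Let $Q$ be the law of $\sigma G$. Here $\sigma>0$ is a constant, or a random variable independent of $G$ with $\sigma$ and $\log\sigma$ integrable. Put $w=\sigma\sqrt{12n}$. For all $n\ge1$ and $t>0$,*
$$0\le\mathcal R_n^*(Q,t)-\mathbb E\log\frac tw-\Delta_n\le Ce^{-cn}+\frac{\mathbb E[w]\log e}{2t},$$
*with absolute constants $c,C$. The upper bound is achieved by a homomorphic mechanism.*

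Consider Gaussian noise and any $t\ge w$. By (1), the $n$ clients together send at most $(\log e)/10+O(1/n)$ bits more than under the Irwin–Hall mechanism. As $t\to\infty$, no mechanism improves this constant, and requiring homomorphism costs at most $Ce^{-cn}$ bits per client. Random $\sigma$ covers Laplace and logistic noise, and Student noise with a finite mean.

## 4 FIXED-LENGTH MECHANISMS

Omitting Step 2 keeps the step size within a factor $e^{\delta}$ of $w$, and changes the error law by at most $\eta$ in total variation. This gives the following.

**Corollary 2** (Almost exact noise). *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, a homomorphic AINQ mechanism with at most $(1+\varepsilon)t/w+2$ levels has noise within $e^{-cn}$ of $\mathcal N(0,\sigma^2)$ in total variation.*

One might expect that the last $e^{-cn}$ can be removed at little cost. With a fixed length this is false for every mechanism, which answers question (ii).

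**Theorem 4** (Fixed-length lower bound). *Let $n\ge1$, $t>0$ and $w=\sigma\sqrt{12n}$. Every $K$-level AINQ mechanism with noise $\mathcal N(0,\sigma^2)$ satisfies*
$$K\ge1.014\,t/w.$$
*If its quantization cells are intervals, then $K\ge\sqrt{3/e}\;t/w>1.05\,t/w$. If it is an aggregate $Q$ mechanism, then $K\ge1.18\,t/w$.*

The obstruction lies at frequencies of order $\sqrt n$, where $\hat f$ can be exponentially smaller than the Gaussian characteristic function. A variable-length code supplies these frequencies through a rare event with a finer step. A fixed-length code must pay for that step every time. Disconnected cells can also supply them, but their use is limited by the Gaussian tails.

| Mechanism with exactly Gaussian error | Code | Total excess bits |
|---|---|---|
| Direct layered quantizer at each client | variable | $n\Delta_1\approx0.266\,n$ |
| Aggregate Gaussian (earlier guarantee) | variable | order $\sqrt n$ at best |
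| **Optimum, reached in Section 3.2** | variable | $(\log e)/10+O(1/n)$ |
| Shifted layered quantizer at each client | fixed | $\approx0.557\,n$ |
| **Any mechanism** | fixed | $\ge0.02\,n$ |
| **Any aggregate $Q$ mechanism** | fixed | $\ge0.238\,n$ |

*Table 1: Excess of $n\mathcal R$ or $n\log K$ over $n\log(t/w)$ as $t\to\infty$. Rows not in bold follow from Hegazy et al. (2024).*

**Remark 1** (Scope). The lower bounds concern scalar mechanisms, and vector quantizers can do better per coordinate. We have not made $c$ and $C$ explicit. We also do not determine the best constant in Theorem 4. The shifted layered quantizer shows that it is at most $\sqrt{3/\ln4}<1.472$.

# Appendix

Appendix A proves Theorem 2. Appendix B proves the other results.

## A Decomposition of the Gaussian distribution

Let $m_k=\mathbb EZ_n^{2k}/\mathbb EG^{2k}$. The exponential generating function of these ratios is
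$$F(v):=\sum_{k\ge0}m_k\frac{v^k}{k!}=\mathbb E\cosh\big(\sqrt{2v}\,Z_n\big).$$
For $v\ge0$, and for complex $v$ with $|v|/n$ small,
$$F(v)=e^{v+n\Lambda(v/n)},\qquad\Lambda(z):=\ln\frac{\sinh\sqrt{6z}}{\sqrt{6z}}-z=-\frac{z^2}5+O(z^3).\tag{4}$$
The function $\Lambda$ is holomorphic near $0$. It is negative on $(0,\infty)$, because $(\sinh x)/x<e^{x^2/6}$ for $x>0$.

### A.1 A zero-free interpolation of the moments

To invert the sequence $m_k$, we interpolate it by a holomorphic function with no zeros in a disc of radius proportional to $n$. The integral we use is a truncation of the Gaussian inner product of Bargmann (1961).

**Lemma 1.** *There are $\epsilon\in(0,1]$, a function $L$ and, for all large $n$, a function $J_n$ with the following properties. Both functions are holomorphic on $\{|\omega|<4\epsilon\}$ and real on the real axis. On this disc, $L(\omega)=\omega^2/5+O(\omega^3)$ and $|J_n-1|\le1/2$. Uniformly over integers $0\le k\le\epsilon n$,*
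$$m_k=e^{-nL(k/n)}J_n(k/n)+O(e^{-cn}).$$

*Proof.* Define
$$\Phi_\omega(x,y)=-x^2-y^2+\Lambda(x-iy)+\omega\ln(1+x+iy),$$
which is holomorphic in $(x,y,\omega)$ near $0\in\mathbb C^3$. At the origin, its Hessian in $(x,y)$ satisfies $\xi^\top\nabla^2\Phi\,\xi=-2|\xi|^2-\frac25(\xi_1-i\xi_2)^2$ for $\xi\in\mathbb R^2$. Fix $r>0$ so small that $|\Lambda(z)|\le|z|^2/4$ for $|z|\le r$, and
$$\operatorname{Re}\,\xi^\top\nabla^2\Phi_\omega(x,y)\,\xi\le-|\xi|^2\qquad(\xi\in\mathbb R^2,\ \ |x|,|y|,|\omega|\le2r).\tag{5}$$
On the real square $\Sigma=[-r,r]^2$, Taylor's formula gives
$$\operatorname{Re}\Phi_\omega(\xi)\le-|\xi|^2/2+O(|\omega|).\tag{6}$$
Set
$$I_n(\omega)=\frac n\pi\int_\Sigma e^{n\Phi_\omega(x,y)}\,dx\,dy.$$

*Values at $k/n$.* Write $e^{n\Lambda(z)}=\sum_jb_jz^j$. Cauchy's estimate gives $|b_j|\le e^{nr^2/4}r^{-j}$. Comparing coefficients in (4),
$$m_k=\sum_{j\le k}b_j\binom kj\frac{j!}{n^j}=\sum_{j\le k}b_j\binom kj\int_0^\infty v^j\,ne^{-nv}\,dv.\tag{7}$$
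With $z=x+iy$, the integrand of $I_n(k/n)$ is $e^{-n|z|^2}e^{n\Lambda(\bar z)}(1+z)^k$. By (6), the part of $\Sigma$ outside the disc $|z|\le r$ contributes $O(e^{-cn})$ when $k/n$ is small. On that disc, polar coordinates give the right side of (7), with upper limit $r^2$ in place of $\infty$. For $k\le nr/2$, the missing part is at most
$$e^{nr^2/4}\int_{r^2}^\infty(1+v/r)^k\,ne^{-nv}\,dv\le2e^{-nr^2/4}.$$
Hence $m_k=I_n(k/n)+O(e^{-cn})$ for small $k/n$.

*Absence of zeros.* The Hessian at the origin is invertible. For small $\omega$, the implicit function theorem gives a critical point $\zeta(\omega)\in\mathbb C^2$ of $\Phi_\omega$, holomorphic in $\omega$, with $\zeta(\omega)=O(\omega)$. Put
$$L(\omega)=-\Phi_\omega(\zeta(\omega)),\qquad J_n=e^{nL}I_n.$$
In the variables $z=x+iy$ and $z'=x-iy$, the quadratic part of $\Phi$ is $-zz'-z'^2/5+\omega z$. Its critical value is $-\omega^2/5$, which gives the expansion of $L$. The symmetry $\overline{\Phi_\omega(x,y)}=\Phi_{\bar\omega}(\bar x,-\bar y)$ shows that $L$ and $J_n$ are real for real $\omega$.

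Apply Cauchy's theorem in each variable to replace $\Sigma$ by $\zeta(\omega)+\Sigma$. The connecting pieces lie within $O(|\omega|)$ of the boundary of $\Sigma$. By (6), they contribute $O(ne^{-nr^2/2+O(n|\omega|)})$ to $J_n$, which tends to zero for small $\omega$. On the shifted square, (5) gives
$$\operatorname{Re}\big(\Phi_\omega(\zeta(\omega)+\xi)+L(\omega)\big)\le-|\xi|^2/2.$$
Rescale $\xi$ by $n^{-1/2}$. This Gaussian bound and Taylor's formula show that, uniformly for small $\omega$,
$$J_n(\omega)\longrightarrow\frac1\pi\int_{\mathbb R^2}\exp\Big(\tfrac12\,\xi^\top\nabla^2\Phi_\omega(\zeta(\omega))\,\xi\Big)\,d\xi.$$
The limit is continuous in $\omega$. At $\omega=0$ it equals $\frac1\pi\int e^{-|z|^2-\bar z^2/5}\,dx\,dy=1$, by the mean value property. A small enough $\epsilon$ therefore has all the stated properties. ∎

### A.2 A positive solution of the moment equations

**Lemma 2.** *There are $\delta_0\in(0,1/4]$, $\gamma>0$ and, for all large $n$, a function $\rho$ on $[-\delta_0,\delta_0]$ such that $0<\rho(u)\le C\sqrt n\,e^{-nu^2}$ and*
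$$d_k:=m_k\int_{-\delta_0}^{\delta_0}e^{ku}\rho(u)\,du=1+O(e^{-cn})\qquad\text{uniformly for }0\le k\le\gamma n.$$

*Proof.* We use a truncated inverse Laplace transform and evaluate it at the saddle point, as in Daniels (1954). Shrink $\epsilon$ so that $|L''-\frac25|\le\frac1{15}$ on $|\omega|\le2\epsilon$, and let $\delta_0=\epsilon/4$. Define
$$\rho(u)=\frac n{2\pi i}\int_{-i\epsilon}^{i\epsilon}\frac{e^{n(L(\omega)-u\omega)}}{J_n(\omega)}\,d\omega.$$
It is real by conjugation symmetry.

*Positivity.* For $|u|\le\delta_0$, let $\omega_u$ be the real solution of $L'(\omega_u)=u$, and let $L^*(u)=u\omega_u-L(\omega_u)$. The bounds on $L''$ show that $\omega_u$ has the sign of $u$, and that
$$2|u|\le|\omega_u|\le3|u|,\qquad u^2\le L^*(u)\le\tfrac32u^2.$$
Move the contour to the polygonal path $\Gamma_u$ with vertices $-i\epsilon$, $\omega_u-i\epsilon$, $\omega_u+i\epsilon$, $i\epsilon$. Since $\operatorname{Re}L''\ge1/3$, we have $\operatorname{Re}L(x+iy)\le L(x)-y^2/6$. By convexity, $L(x)-ux\le0$ for $x$ between $0$ and $\omega_u$. Hence
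$$\operatorname{Re}(L(\omega)-u\omega)\le\begin{cases}-L^*(u)-(\operatorname{Im}\omega)^2/6&\text{on the vertical side,}\\ -\epsilon^2/6\le-2\delta_0^2&\text{on the horizontal sides.}\end{cases}\tag{8}$$
The horizontal sides are negligible compared with $e^{-nL^*(u)}$. The functions $1/J_n$ are bounded by $2$, so their derivatives are bounded on $|\omega|\le2\epsilon$, uniformly in $n$. Laplace's method on the vertical side gives, uniformly in $u$,
$$\rho(u)=\sqrt{\frac n{2\pi L''(\omega_u)}}\;e^{-nL^*(u)}\Big(\frac1{J_n(\omega_u)}+o(1)\Big).$$
Since $1/J_n(\omega_u)\in[2/3,2]$, both bounds on $\rho$ follow.

*Moments.* Let $p=k/n\le\delta_0/2$. Use the path $\Gamma_{\delta_0}$ for every $u$, and integrate in $u$ first:
$$\int_{-\delta_0}^{\delta_0}e^{ku}\rho(u)\,du=\frac1{2\pi i}\int_{\Gamma_{\delta_0}}\frac{e^{nL(\omega)}}{J_n(\omega)}\cdot\frac{e^{n\delta_0(\omega-p)}-e^{-n\delta_0(\omega-p)}}{\omega-p}\,d\omega.$$
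Both paths $\Gamma_{\pm\delta_0}$ stay at distance at least $\delta_0$ from $p$. By (8), the second exponential contributes $O(e^{n(p\delta_0-\delta_0^2)})=O(e^{-n\delta_0^2/2})$. For the first exponential, move the path to $\Gamma_{-\delta_0}$, where (8) bounds it by $O(e^{-n\delta_0^2})$. This crosses the pole at $p$, so
$$\int_{-\delta_0}^{\delta_0}e^{ku}\rho(u)\,du=\frac{e^{nL(p)}}{J_n(p)}+O(e^{-n\delta_0^2/2}).$$
Multiply by the formula of Lemma 1. Since $0\le L(p)\le p^2$, the error remains exponentially small for $p\le\gamma$ if $\gamma$ is small enough. ∎

### A.3 Proof of Theorem 2

Let $h=\int_{-\delta_0}^{\delta_0}f_{e^{u/2}}\,\rho(u)\,du$. All scales $a=e^{u/2}$ lie in $[1/2,2]$, and $\int\rho=d_0\le2$ for large $n$. We first compare $h$ with $g$, and then trim the mixture so that the remainder is unimodal.

**Uniform approximation.** We have $\hat h(s)=\sum_kd_k(-s^2/2)^k/k!$. For $v\ge0$, the bound $F(v)\le e^v$ gives
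$$\sum_{k>\gamma n}(d_k+1)\frac{v^k}{k!}\le e^{-\gamma n}\big(2F(e^{1+\delta_0}v)+e^{ev}\big)\le3e^{-\gamma n}e^{4v}.$$
With Lemma 2, this yields $|\hat h(s)-e^{-s^2/2}|\le Ce^{-cn+2s^2}$. The right side is exponentially small on $|s|\le\beta\sqrt n$, for a small constant $\beta>0$.

For $|s|>\beta\sqrt n$, put $v=a|s|\sqrt{3/n}\ge\beta\sqrt3/2$. Then $|\hat f(as)|\le\theta^{n-4}v^{-4}$ for a constant $\theta<1$. So $s^2\hat h(s)$, like $s^2e^{-s^2/2}$, has an exponentially small absolute integral over this range. By Fourier inversion, there is $c_1\in(0,1)$ with
$$\sup_x|h''(x)-g''(x)|\le e^{-c_1n}.$$

**Central region.** Both $h$ and $g$ are even, so $|h'(x)-g'(x)|\le xe^{-c_1n}$ for $x\ge0$. Let $\lambda=(1+\sqrt{2\pi}\,e^{-c_1n/2})^{-1}$. Since $-g'(x)=xg(x)$,
$$-\lambda h'(x)\le xg(x)\qquad(0\le x\le\sqrt{c_1n}).\tag{9}$$

**Tails.** Write $Z_n=Z'+Z''$, where $Z''$ collects two of the $n$ summands. The density of $Z''$ is a triangle on $[-b,b]$, with $b=\sqrt{12/n}$ and slope $n/12$. The density $f$ vanishes beyond $\sqrt{3n}$. For $0\le y\le\sqrt{3n}$, Chernoff's bound and (4) give
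$$|f'(y)|\le\frac n{12}\,\mathbb P(Z'\ge y-b)\le\frac n{12}\,e^{-y(y-b)}F(y^2/2)\le\frac{e^6n}{12}\,e^{-y^2/2+n\Lambda(y^2/(2n))}.$$
On $[c_1/8,3/2]$ we have $\Lambda\le-c_2$ for some $c_2>0$. Taking $y=x/a$, we get for $x\ge\sqrt{c_1n}$
$$|f_a'(x)|\le Cn\exp\Big(-\frac{x^2}2+\frac{3n}2(a^2-1)_+-c_2n\Big).$$
Choose $0<\delta_1\le\min(\delta,\delta_0)$ with $3(e^{\delta_1}-1)\le c_2$. For large $n$,
$$|f_{e^{u/2}}'(x)|\le\tfrac12xg(x)\qquad(|u|\le\delta_1,\ x\ge\sqrt{c_1n}).\tag{10}$$

**Conclusion.** Let $\mu$ be the image of $\lambda\rho(u)\mathbf 1_{|u|\le\delta_1}\,du$ under $u\mapsto e^{u/2}$, and define $\psi$ by (3). For all $x\ge0$,
$$\int-f_a'(x)\,\mu(da)\le xg(x).$$
In the central region this follows from (9), because $\rho>0$ and $-f_a'(x)\ge0$. In the tails it follows from (10). So the even function $\psi$ is nonincreasing on $[0,\infty)$. It tends to zero at infinity, and hence is nonnegative. Finally, Lemma 2 gives
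$$\eta=1-\lambda\big(d_0-O(\sqrt n\,e^{-n\delta_1^2})\big)\le e^{-cn}.\qquad∎$$

## B Proofs of technical results

### B.1 Quantization cells and the benchmark

Let the inputs $X_1,\dots,X_n$ be independent and uniform on $[0,t]$, and let $M=(M_1,\dots,M_n)$. The cell of client $i$ is $C_i=\{x\in[0,t]:\mathscr E_i(x,W)=M_i\}$. Its Lebesgue measure $\ell_i$ is almost surely positive. Given $(W,M)$, the output $Y$ is fixed, and the $X_i$ are independent and uniform on their cells. As in the one-client converse of Hegazy and Li (2022),
$$\mathcal H(M_i\mid W)=\log t-\mathbb E\log\ell_i.\tag{11}$$

A uniform law on a set of measure $\ell$ has variance at least $\ell^2/12$. A mean squared error at most $\sigma^2$ therefore forces $\frac1n\sum_i\mathbb E\ell_i^2\le w^2$. Jensen's inequality then gives $\mathcal R\ge\log(t/w)$.

We check (1) in nats. If $t\ge w$, each of the two end cells has a length uniform on $(0,w)$, and all other cells have length $w$. The rate is thus
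$$\ln\frac tw+\frac2{tw}\int_0^w\ell\ln\frac w\ell\,d\ell=\ln\frac tw+\frac w{2t}.$$
If $t<w$, the interval is cut with probability $t/w$, at a uniform point, so the rate is $t/(2w)$. The claim follows from $\ln x\le(x-1/x)/2$ at $x=w/t>1$.

### B.2 Proof of Theorem 1

We use two published inequalities.

* **Rearrangement** (Brascamp, Lieb and Luttinger, 1974). For sets $C_1,\dots,C_n,J\subset\mathbb R$ of finite measure, the integral $\int\mathbf 1_J(\sum_ix_i)\prod_i\mathbf 1_{C_i}(x_i)\,dx$ does not decrease when every set is replaced by the centered interval of the same measure.
* **Peakedness** (Proschan, 1965). Let $\xi_1,\dots,\xi_n$ be i.i.d. with an even log-concave density, and let $p_i\ge0$ sum to one. Then $\mathbb P(|\sum_ip_i\xi_i|\le r)\le\mathbb P(|\frac1n\sum_i\xi_i|\le r)$ for all $r\ge0$.

We may assume that the rate is finite, so each $\log\ell_i$ is integrable. Let $N=Y-\frac1n\sum_iX_i$, which has law $Q$, and let $\bar\ell=\frac1n\sum_i\ell_i$. Condition on $(W,M)$. The two inequalities give, for every $r\ge0$,
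$$\mathbb P(|N|\le r\mid W,M)\le\mathbb P_U\Big(\Big|\frac1n\sum_i\ell_iU_i\Big|\le r\Big)\le\mathbb P_U\big(\bar\ell\,|\bar U_n|\le r\big),$$
where $\mathbb P_U$ treats the $\ell_i$ as constants. This stochastic order and the AM–GM inequality imply
$$\mathbb E\big[\log|N|\,\big|\,W,M\big]\ge\log\bar\ell+\mathbb E\log|\bar U_n|\ge\frac1n\sum_i\log\ell_i+\mathbb E\log|\bar U_n|.$$
Take expectations and use (11). ∎

### B.3 Proof of Proposition 1

For $a,b>0$, we have $\ln(b/a)=\int_0^\infty(\cos as-\cos bs)\,ds/s$. Every truncation of this integral is bounded by $2|\ln(b/a)|$. If $\ln|X|$ and $\ln|X'|$ are integrable, dominated convergence therefore gives
$$\mathbb E\ln|X|-\mathbb E\ln|X'|=\int_0^\infty\big(\mathbb E\cos sX'-\mathbb E\cos sX\big)\frac{ds}s.\tag{12}$$
This proves the integral formula. For $s\le n^{1/8}$, (4) gives
$$\hat f(s)=e^{-s^2/2}\Big(1-\frac{s^4}{20n}+O\Big(\frac{s^6+s^8}{n^2}\Big)\Big).$$
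For $n^{1/8}\le s\le\pi\sqrt{n/3}$, we have $0\le\hat f(s)\le e^{-s^2/2}$. Beyond that range, $\int|\hat f(s)|\,ds/s\le\pi^{-n}$. The integral in the proposition is therefore
$$\frac1{20n}\int_0^\infty s^3e^{-s^2/2}\,ds+O(n^{-2})=\frac1{10n}+O(n^{-2}).\qquad∎$$

### B.4 Proof of Theorem 3

**Left inequality.** Suppose that $AZ_n+B\sim\mathcal N(0,1)$. Then $\mathbb EA^2+\mathbb EB^2=1$, and we may assume that $\log|A|$ is integrable. Since $f$ is even and unimodal, $|aZ_n+b|$ stochastically dominates $|aZ_n|$. Hence
$$D:=\mathbb E\log|AZ_n+B|-\mathbb E\log|AZ_n|=-\mathbb E\log|A|-\Delta_n\ge0.$$

**Right inequality.** Take $(A,B)$ from Section 3.2, with $\delta=1$. The variable $\log V$ is integrable because $\psi\le g$. Step 1 contributes nothing to $D$, since $B=0$ there. In Step 2 the factor $V$ cancels. Thus
$$D=\eta\,\big(\mathbb E\log|U|-\mathbb E\log|A_0|-\mathbb E\log|Z_n|\big)\le Cn\eta\le Ce^{-cn},\tag{13}$$
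where $\mathbb E\log|Z_n|$ is bounded by Proposition 1.

**Even $n$.** Now $\hat f\ge0$. Consider any admissible $(A,B)$ and let $T=3\sqrt n$. We have $\mathbb E[\hat f(As)\cos Bs]=e^{-s^2/2}$ and $\mathbb P(|A|\le2)\ge3/4$. By (12),
$$D\ln2=\int_0^\infty\mathbb E\big[\hat f(As)(1-\cos Bs)\big]\frac{ds}s\ge\frac34\int_{2T}^\infty\hat f(s)\frac{ds}s-\int_T^\infty e^{-s^2/2}\frac{ds}s.$$
The first integral on the right equals $\int_{6\sqrt3}^\infty\operatorname{sinc}^n(v)\,dv/v$. It is at least $c\,(11.2)^{-n}$, because $|\operatorname{sinc}v|\ge1/11.2$ when $|v-7\pi/2|\le0.1$. The second is at most $e^{-9n/2}$. So $D\ge12^{-n}$ for large even $n$. ∎

### B.5 Proof of Corollary 1

The lower bound is Theorem 1, with $\mathbb E\log|N|=\mathbb E\log\sigma+\mathbb E\log|G|$.

For the upper bound, include $\sigma$ in the shared randomness, independently of the pair $(A,B)$ of Section 3.2. Use step $|A|w$ and shift $\sigma B$. The error has law $Q$, and (1) gives
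$$\mathcal R\le\mathbb E\log\frac tw-\mathbb E\log|A|+\frac{\mathbb E[w]\,\mathbb E|A|\,\log e}{2t}.$$
Conclude with (13) and $\mathbb E|A|\le1$. ∎

### B.6 Proof of Theorem 4

The main step is an inequality showing that a cell with a large Fourier coefficient must have a large exponential moment. For a bounded set $E\subset\mathbb R$ of positive measure, put
$$u(E)=\Big|\int_Ee^{ix}\,dx\Big|,\qquad v(E)=\Big(\int_Ee^x\,dx\int_Ee^{-x}\,dx\Big)^{1/2}.$$

**Lemma 3.** *With $\kappa=0.5366$, we have $u(E)^3\le4\kappa\,v(E)$.*

*Proof.* We first show that $\sin^3y\le\kappa\sinh y$ on $[0,\pi]$. The function $q(y)=\ln(\sin^3y/\sinh y)$ satisfies $q''=-3/\sin^2y+1/\sinh^2y\le-2$. Also $e^{q(1.2)}<0.5364$ and $|q'(1.2)|<0.034$. Hence $e^{q}\le0.5364\,e^{0.034^2/4}<\kappa$.

Both $u$ and $v$ are translation invariant. Translate $E$ so that $\int_Ee^x=\int_Ee^{-x}$, which makes $v(E)=\int_E\cosh x\,dx$. Let $2y$ and $2z$ be the measures of the parts of $E$ inside and outside $[-\pi,\pi]$. Within one period, an arc maximizes the Fourier coefficient among sets of a given measure. Moreover, $\cosh x$ increases with $|x|$. Therefore
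$$\frac{u(E)}2\le\sin y+z,$$
$$\frac{v(E)}2\ge\sinh y+\sinh(\pi+z)-\sinh\pi\ge\sinh y+(e^z-1)\sinh\pi.$$
Since $\kappa\sinh\pi>6$,
$$(\sin y+z)^3\le\sin^3y+3z+3z^2+z^3\le\kappa\sinh y+6(e^z-1)\le\kappa\,\frac{v(E)}2.\qquad∎$$

**Arbitrary mechanisms.** Divide the inputs and the output by $\sigma\sqrt{2n}$, and use the notation of Appendix B.1 in these units. The input interval has length $\tau=\sqrt6\,t/w$, and $N:=nY-\sum_jX_j$ has law $\mathcal N(0,n/2)$. We use three estimates.

First, conditioning on $(W,M)$ gives
$$e^{-n/4}=|\mathbb Ee^{iN}|\le\mathbb E\prod_j\frac{u(C_j)}{\ell_j}.$$
Second, by the Cauchy–Schwarz inequality,
$$\mathbb E\prod_j\frac{v(C_j)}{\ell_j}=\mathbb E\sqrt{\mathbb E[e^N\mid W,M]\;\mathbb E[e^{-N}\mid W,M]}\le e^{n/4}.$$
Third, the $\ell_j$ are independent given $W$, and a cell of measure $\ell$ is selected with probability $\ell/\tau$. Hence
$$\mathbb E\prod_j\frac1{\ell_j}\le(K/\tau)^n.\tag{14}$$

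Lemma 3 gives $u(C_j)/\ell_j\le(4\kappa)^{1/3}(v(C_j)/\ell_j)^{1/3}\ell_j^{-2/3}$. By Hölder's inequality and the three estimates,
$$e^{-n/4}\le(4\kappa)^{n/3}\,e^{n/12}\,(K/\tau)^{2n/3}.$$
Thus $K\ge\tau/\sqrt{4e\kappa}=\sqrt{3/(2e\kappa)}\;t/w>1.014\,t/w$.

**Interval cells.** For an interval $E$, we have $|\int_Ee^{i\sqrt2x}\,dx|\le\sqrt2$. Evaluating the characteristic function of $N$ at $\sqrt2$ and using (14) gives $e^{-n/2}\le(\sqrt2K/\tau)^n$. Hence $K\ge\sqrt{3/e}\;t/w$.

**Aggregate $Q$ mechanisms.** With step $|A|w$, an encoder takes at least $t/(|A|w)$ values. So $|A|\ge t/(Kw)$ almost surely. Evaluating the characteristic function of $AZ_n+B$ at $\sqrt{3n}$ gives
$$e^{-3n/2}\le\mathbb E\,|\operatorname{sinc}(3A)|^n.$$
The function $\operatorname{sinc}$ decreases on $[0,\pi]$, with $\operatorname{sinc}(2.54)<0.223<e^{-3/2}$. Its modulus is below $0.218$ on $[\pi,\infty)$. Therefore $3t/(Kw)<2.54$, which gives $K>1.18\,t/w$. ∎
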